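\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbf R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\begin{document}
\renewcommand{\abstractname}{}
\title{Sharp amplitude laws for vibrational control\\ in $H_\infty$ problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the optimal state-feedback $H_\infty$ level of a linear system can fall as the amplitude $M$ of zero-mean parametric vibrations grows. All entries of the state matrix may vibrate, and the control is assumed to act in some direction in which the disturbance does not. For the sinusoidal vibrations of Safonov and Strygin, with the whole state penalized, the best level has exact order $M^{-d/(d+1)}$, where $d$ is the codimension of the range of the nonzero disturbance matrix. No other scalar waveform improves this order. For any output of relative degree one with respect to the disturbance, sinusoids cannot improve on the order $\ln M/M$. They reach it for almost every system whose output and disturbance each have at most half the dimension of the state. For arbitrary vibrations the best level has order $M^{-1}$ at relative degree one and $M^{-3}$ at relative degree two, and at higher relative degree its infimum is zero for a finite amplitude. The last two statements require the kernel of the output matrix to differ from the range of the disturbance matrix.
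\end{abstract}

Besides stabilizing a system, a controller is usually expected to keep the effect of disturbances small at a moderate cost. For a fixed plant there is a limit to what feedback can achieve. To go below this limit one has to act on the parameters of the plant.

Meerkov's vibrational control \cite{M1,M2,BBM} does so by means of zero-mean oscillations chosen in advance. It can stabilize a nonderogatory matrix exactly when the trace is negative \cite{M2}, and its ability to place poles was studied in \cite{KMP}. Safonov and Strygin \cite{SS} combined a sinusoidal vibration with $H_\infty$ state feedback. They proved that a positive definite stabilizing solution of the averaged Riccati equation gives one of the periodic equation at all sufficiently high frequencies, and they reported a numerical example in which the attainable level decreases. Later work on networks \cite{N,Q} describes changes that vibrations can make in the averaged matrix, and \cite{N} shows numerically that the $H_\infty$ norm of the averaged system can be reduced. In these results the frequency, and with it the amplitude, is simply taken large enough.

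Here we ask how much attenuation a given amplitude can provide. We prove lower bounds that hold at all frequencies, and we construct vibrations that match them. We know of no earlier bounds of this kind.

The setting is that of \cite{SS}, with a general vibration:
\begin{equation}\label{sys}
\dot x=[A+V(t)]x+B_1u+B_2w,\qquad z=Lx,\qquad x(0)=0.
\end{equation}
Here $x\in\R^n$, $z\in\R^m$, $u\in\R^p$, $w\in\R^q$, the matrices $A,B_1,B_2,L$ are constant, and $B_2\ne0$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|$ for the norm in $L_2[0,\infty)$. A {\it vibration} is a bounded continuous matrix function $V$ such that $T^{-1}\int_0^TV\,dt\to0$ as $T\to\infty$. Its {\it amplitude} is $\sup_t|V(t)|$.

Let $\gamma^*(V)$ be the infimum of those $\gamma>0$ for which some feedback $u=F(t)x$, with $F$ bounded and continuous, makes (\ref{sys}) exponentially stable and gives
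\begin{equation}\label{gain}
\|z\|^2+\|u\|^2\le\gamma^2\|w\|^2\qquad\text{for all }w\in L_2.
\end{equation}
As in \cite{SS}, the feedback may depend on the vibration, and its gain is not limited in advance. The vibrations used in \cite{SS} are
\begin{equation}\label{sin}
V(t)=\frac1\ve\sin\frac t\ve\,K,
\end{equation}
and have amplitude $|K|/\ve$. We denote by $\Gamma_s(M)$ the infimum of $\gamma^*(V)$ over the vibrations (\ref{sin}) with $|K|/\ve\le M$, where both $K$ and $\ve>0$ are free. The infimum over all vibrations of amplitude at most $M$ is denoted by $\Gamma(M)$.

Put
$$
\cB=\im B_2,\qquad d=n-\dim\cB .
$$
Our constructions need the condition
\begin{equation}\label{U}
\im B_1\not\subset\cB ,
\end{equation}
which holds for almost every system with $p\ge1$ and $q<n$. The lower bounds do not need it. Under (\ref{U}) we fix a column $b\notin\cB$ of $B_1$. The constructions use only this input, so in them $u$ is scalar and $B_1u$ is written $bu$.

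Unless stated otherwise, $c$ and $C$ are positive constants depending only on $A,B_1,B_2,L$, and they may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$ for all large $M$.

We begin with a form of the classical averaging estimate \cite{BM}. Our matrices $K$ will grow as $\ve\to0$, so the estimate has to be uniform in the coefficients.

\begin{lemma}\label{avg}
Let $H$ be a Hurwitz matrix and let $\Lambda>0$. There are $\theta,\rho,C>0$, depending only on $H$ and $\Lambda$, with the following property. If $N(\tau)$ is continuous and $2\pi$-periodic, and
$$
\int_0^{2\pi}|N|\,d\tau\le\Lambda,\qquad
\Big|\int_0^{2\pi}N\,d\tau-H\Big|\le\rho,
$$
then the system $\xi'=\theta N(\tau)\xi+f$ is exponentially stable, and for $\xi(0)=0$
$$
\sum_{j\ge0}\ \max_{2\pi j\le\tau\le2\pi(j+1)}|\xi(\tau)|^2\le C\|f\|^2 .
$$
\end{lemma}

{\it Proof.} Let $H^TP+PH=-I$ and $|\xi|_P^2=\xi^TP\xi$. There is $a>0$ such that $|I+\theta H|_P\le1-2a\theta$ for all small $\theta$. By the Peano--Baker series, the monodromy matrix differs from $I+\theta H$ by at most $\theta\rho+e^{\theta\Lambda}-1-\theta\Lambda$. Hence its $P$-norm is at most $1-a\theta$ when $\rho$ and $\theta$ are small.

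Within one period the transition matrices are bounded by $e^{\theta\Lambda}$. Let $f_j$ be the integral of $|f|$ over the $j$-th period and let $\xi_j=\xi(2\pi j)$. Then
$$
|\xi_{j+1}|_P\le(1-a\theta)|\xi_j|_P+Cf_j,
$$
and $|\xi|\le C(|\xi_j|+f_j)$ on the $j$-th period. Since $\sum f_j^2\le2\pi\|f\|^2$, the estimate follows. $\Box$

\medskip
The first result concerns a cost that penalizes the whole state.

\begin{theorem}\label{T1}
Let $\ker L=\{0\}$ and $d\ge1$.

{\rm(a)} If $M\ge1$ and $V(t)=v(t)K$ is a vibration of amplitude at most $M$, with any scalar function $v$ and any constant matrix $K$, then
$$
\gamma^*(V)\ge cM^{-d/(d+1)} .
$$

{\rm(b)} If (\ref{U}) holds, then $\Gamma_s(M)\asymp M^{-d/(d+1)}$.
\end{theorem}

{\it Proof.} (a) We may assume that $|v|\le1$, $|K|\le M$ and $s(t)=\int_0^tv=o(t)$. Put $\delta=M^{d/(d+1)}$, so that $1\le\delta\le M$ and $(M/\delta)^d=\delta$. The idea is to find an approximate eigenvector of $K^T$ whose component in $\cB$ is not too small.

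Let $P$ be the orthogonal projection of $\mathbf C^n$ onto the complexification of $\cB$. Let $N_0$ be the compression of $K^T$ to $\ker P$, a space of dimension $d$. Denote by $\cU$ the union of the open discs of radius $\delta$ centred at the eigenvalues of $N_0$. We claim that there are $\lambda\notin\cU$ and $y\ne0$ with
\begin{equation}\label{quasi}
(I-P)(\lambda I-K^T)y=0,\qquad |(\lambda I-K^T)y|\le d\delta\,|Py| .
\end{equation}
If $K^T$ has an eigenvalue outside $\cU$, we take it together with an eigenvector. Otherwise fix a unit vector $e\in\cB$ and put $f(\lambda)=e^T(\lambda I-K^T)^{-1}e$. All poles of $f$ lie in $\cU$, and $\lambda f(\lambda)\to1$ at infinity. Thus
$$
\frac1{2\pi i}\oint_{\partial\cU}f(\lambda)\,d\lambda=1 .
$$
The boundary $\partial\cU$ consists of finitely many arcs of total length at most $2\pi d\delta$. So $|f(\lambda)|\ge1/(d\delta)$ at some $\lambda\in\partial\cU$. The vector $y=(\lambda I-K^T)^{-1}e$ has $|Py|\ge|f(\lambda)|$, and it satisfies (\ref{quasi}).

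The first relation in (\ref{quasi}) reads $(\lambda I-N_0)(I-P)y=(I-P)K^TPy$. In a Schur basis $N_0$ is a diagonal matrix plus a strictly triangular matrix of norm at most $2M$. Since $\lambda\notin\cU$,
$$
|(\lambda I-N_0)^{-1}|\le\sum_{j=0}^{d-1}(2M)^j\delta^{-j-1},
$$
and therefore
\begin{equation}\label{size}
|y|\le(2M/\delta)^d|Py|=2^d\delta\,|Py| .
\end{equation}

Now set $\psi(t)=e^{-t-\lambda s(t)}y$. This function decays exponentially, because $s(t)=o(t)$. It satisfies
$$
\dot\psi+(A+V)^T\psi=(A^T-I)\psi+v(K^T-\lambda I)\psi .
$$
Using (\ref{quasi}), (\ref{size}) and $|Py|\le C|B_2^Ty|$, we obtain for every $t$
\begin{equation}\label{test}
|\psi|+|\dot\psi+(A+V)^T\psi|\le C\delta\,|B_2^T\psi| .
\end{equation}

Suppose a stabilizing feedback gives (\ref{gain}). By linearity (\ref{gain}) also holds for complex disturbances. Take $w=B_2^T\overline\psi$, which is nonzero by (\ref{test}). The solution $x$ is bounded and $x(0)=0$, so integration of $\frac d{dt}(\psi^Tx)$ gives
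$$
\|w\|^2=-\int_0^\infty\Big(\big[\dot\psi+(A+V)^T\psi\big]^Tx+\psi^TB_1u\Big)dt
\le C\delta\|w\|\,(\|x\|+\|u\|).
$$
Since $L$ is injective, $\|x\|+\|u\|\le C\gamma\|w\|$. Hence $\gamma\ge c/\delta$.

(b) Choose a basis $f_1,\dots,f_n$ such that $f_1,\dots,f_{n-d}$ span $\cB$ and $f_n=b$. Let $Jf_1=0$ and $Jf_{j+1}=f_j$. We use the diagonal scaling familiar from high-gain feedback: for $\kappa\ge1$ put, in this basis,
$$
S=\operatorname{diag}(1,\dots,1,\kappa^{-1},\dots,\kappa^{-d}),\qquad K=SJS^{-1}.
$$
Then $|S|\le C$, $|S^{-1}|\le C\kappa^d$ and $|K|\le C\kappa$. Let $\ve=\mu\kappa^{-d}$, with $\mu$ to be fixed below. The substitution $\tau=t/\ve$, $x=SE(\tau)\xi$, where $E(\tau)=e^{-J\cos\tau}$, turns (\ref{sys}), (\ref{sin}) into
$$
\xi'=\ve E^{-1}S^{-1}ASE\,\xi+\mu\beta u+\ve E^{-1}B_2w,\qquad \beta=E^{-1}b .
$$
The first coefficient has norm at most $C\mu$. The coordinates of $\beta$ are the linearly independent functions $\cos^j\tau/j!$, $0\le j<n$. Hence $W=\int_0^{2\pi}\beta\beta^Td\tau$ is positive definite.

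Take $\theta$ from Lemma \ref{avg} with $H=-W$ and $\Lambda=\tr W+1$, and let $u=-\theta\mu^{-1}\beta^T\xi$. The closed loop has the form required in the lemma, with $|N+\beta\beta^T|\le C\mu/\theta$. So the lemma applies for a small $\mu$ that does not depend on $\kappa$. The change of time multiplies all $L_2$ norms by the same factor, and we get $\|z\|+\|u\|\le C\ve\|w\|$. Thus the level $C\kappa^{-d}$ is reached with amplitude at most $C\kappa^{d+1}$. Together with (a), this proves (b). $\Box$

\medskip
Theorem 2 of \cite{SS} guarantees the level $\gamma$ for all $\ve$ below an unspecified threshold $\ve_0$. Part (a) limits this threshold. If $\ker L=\{0\}$, $d\ge1$ and $\gamma$ is small, then
$$
\ve_0\le C|K|\,\gamma^{1+1/d},
$$
however $K$ is chosen.

If part of the state is not penalized, a sinusoid can use it to amplify the control exponentially. The next theorem shows what is gained in this way. Its lower bounds come from the fact that a sinusoidal vibration retraces its own motion each time it changes sign.

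\begin{theorem}\label{T2}
{\rm(a)} For all large $M$,
$$
\Gamma_s(M)\ge c\,\frac{\ln M}M\quad\text{if }LB_2\ne0,\qquad
\Gamma_s(M)\ge\frac c{M^2}\quad\text{if }LB_2=0,\ LAB_2\ne0 .
$$

{\rm(b)} Let $LB_2\ne0$, let (\ref{U}) hold, and let there be a subspace $\cH$ with
\begin{equation}\label{H}
\cH\subset\ker L,\qquad\cH\cap\cB=\{0\},\qquad\cH+A\cH=\R^n .
\end{equation}
Then $\Gamma_s(M)\asymp\ln M/M$.
\end{theorem}

The hypotheses of (b) hold for almost every system with $p\ge1$ and $1\le m,q\le n/2$. Indeed, for almost every $L$ and $B_2$ the first two conditions in (\ref{H}) can be met with $\dim\cH=n-\max(m,q)\ge n/2$. The third then holds for almost every $A$.

\medskip
{\it Proof.} (a) Let $V$ have the form (\ref{sin}) and amplitude at most $M$. Let $\Phi$ and $\Phi_0$ be the transition matrices of $A+V$ and of $V$. Given $T>0$, choose $t_0\ge T$ to be a multiple of $2\pi\ve$. Let $\varphi$ be the maximum of $|\Phi(t,t')|$ over $t_0-T\le t'\le t\le t_0+T$.

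Fix unit vectors $e_1\in\R^m$ and $e_2\in\R^q$. Apply the disturbance $w(t_0-a')=f(a')e_2$, $0\le a'\le T$, equal to zero at other times. For $u=0$ and $0\le a\le T$,
$$
e_1^Tz(t_0+a)=\int_0^Te_1^TL\Phi(t_0+a,t_0)\,\Phi(t_0,t_0-a')B_2e_2\,f(a')\,da' .
$$
This operator on $L_2[0,T]$ has rank at most $n$, so its norm is at least $1/n$ times the modulus of its trace. With a feedback we still have $x(t_0-T)=0$, and the control adds to $z$ a term whose norm on $[t_0,t_0+T]$ is at most $CT\varphi\|u\|$. Consequently (\ref{gain}) implies
\begin{equation}\label{echo}
\frac1n\,\Big|\int_0^TL\Phi(t_0+a,t_0-a)B_2\,da\Big|\le(1+CT\varphi)\gamma .
\end{equation}

We have $\Phi_0(t,t')=\exp[(\cos(t'/\ve)-\cos(t/\ve))K]$, and $\cos(t/\ve)$ is even about $t_0$. Hence $\Phi_0(t_0+a,t_0-a)=I$, and $|\Phi_0|\le e^{MT}$ on $[t_0-T,t_0+T]$. Expansion of $\Phi$ in powers of $A$ gives on this interval
$$
|\Phi-\Phi_0|\le e^{MT}\big[\exp(2T|A|e^{MT})-1\big].
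$$
If $LB_2\ne0$, take $T=\ln M/(3M)$. As $M\to\infty$, both this bound and $T\varphi$ tend to zero, uniformly in $K$ and $\ve$. So (\ref{echo}) gives $\gamma\ge(1-o(1))T|LB_2|/n$.

If $LB_2=0$ and $LAB_2\ne0$, take $T=\alpha/M$, where $\alpha\le1$ and $M\ge|A|$. Then $\Phi$ and $\Phi_0$ equal $I+O(\alpha)$ on the interval, and
$$
\Phi(t_0+a,t_0-a)=I+\int_{t_0-a}^{t_0+a}\Phi_0(t_0+a,t)A\Phi(t,t_0-a)\,dt=I+2a\,(A+O(\alpha)).
$$
For a small fixed $\alpha$ the left side of (\ref{echo}) is at least $T^2|LAB_2|/(2n)$. This proves the second bound.

(b) Choose $\ell\perp\cB$ that is orthogonal neither to $b$ nor to $\cH$. This is possible because two proper subspaces cannot cover $\cB^\perp$. Let $\cY\supset\cB$ be a complement of $\cH\cap\ell^\perp$ in $\ell^\perp$. Then $\R^n=\cY\oplus\cH$ and $b\notin\cY$.

Write $x=(y,\eta)$, $b=(b_1,b_2)$ and $A=(A_{ij})$ according to this decomposition. The disturbance enters only the equation for $y$, and $z$ depends only on $y$. Moreover $b_2\ne0$, and $A_{12}$ is onto by (\ref{H}). Fix coordinates in which $b_2$ is the first basis vector of $\cH$; this changes norms only by constant factors.

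Let $\Omega$ be the skew-symmetric tridiagonal matrix with ones below the diagonal ($\Omega=0$ if $\dim\cH=1$), and let $G=I+\Omega$. The pair $(G,b_2)$ is controllable, and $|e^{sG}|=e^s$ for all real $s$. For large $k$ put
$$
K=\operatorname{diag}(0,kG),\qquad\ve=k^{3/8}e^{-k},
$$
$$
E_1(\tau)=k^{1/2}e^{-k(1+\cos\tau)G},\qquad
E_2(\tau)=\ve^2E_1^{-1}(\tau)=k^{1/4}e^{2k\Omega}e^{-k(1-\cos\tau)G}.
$$
With $\tau=t/\ve$ and $\eta=\theta\ve^{-1}E_1\zeta$, where $\theta>0$ will be fixed below, the system becomes
\begin{equation}\label{amp}
\begin{aligned}
y'&=\theta A_{12}E_1\zeta+\ve(A_{11}y+b_1u+B_2w),\\
\zeta'&=\theta^{-1}E_2(A_{21}y+b_2u)+\ve E_1^{-1}A_{22}E_1\zeta .
\end{aligned}
\end{equation}
Note that $|E_1^{-1}A_{22}E_1|=|A_{22}|$.

Put $\beta=E_2b_2$ and $W=\int\beta\beta^T$, where integrals without limits are taken over a period. Substitute $\tau=\pi+\sigma/\sqrt k$ in $E_1$ and $\tau=\sigma/\sqrt k$ in $E_2$. Since $1-\cos\tau\ge2\tau^2/\pi^2$ for $|\tau|\le\pi$, dominated convergence gives, as $k\to\infty$,
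$$
\int|E_1|\le C,\qquad\int|E_2|^2\le C,\qquad\int|E_2|\to0,\qquad
\int E_1\to Z=\int_{-\infty}^\infty e^{-\sigma^2G/2}d\sigma ,
$$
$$
e^{-2k\Omega}We^{2k\Omega}\to\int_{-\infty}^\infty e^{-\sigma^2G/2}b_2b_2^Te^{-\sigma^2G^T/2}d\sigma .
$$
The last matrix is positive definite by controllability, so $|W^{-1}|\le C$ for large $k$. The eigenvalues of $Z$ are $\sqrt{2\pi/\lambda}$, where $\lambda$ runs over those of $G$. Hence $Z$ is invertible and $D=A_{12}Z$ is onto.

Take $u=-\theta^2\beta^TW^{-1}(D^Ty+\zeta)$. For $\xi=(y,\zeta)$ the system (\ref{amp}) becomes $\xi'=\theta(N_1+N_2)\xi+f$, where $|f|\le C\ve|w|$,
$$
N_1=\begin{pmatrix}0&A_{12}E_1\\-\beta\beta^TW^{-1}D^T&-\beta\beta^TW^{-1}\end{pmatrix},
\qquad
\int N_1\to H=\begin{pmatrix}0&D\\-D^T&-I\end{pmatrix},
$$
and $\int|N_2|\to0$ for each fixed $\theta$. The matrix $H$ is Hurwitz. Indeed, the eigenvalue belonging to a unit eigenvector $(y,\zeta)$ has real part $-|\zeta|^2$, and $\zeta=0$ would force $D^Ty=0$ and $y=0$.

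For large $k$ we have $\int|N_1|\le\Lambda-1$, with $\Lambda$ independent of $k$ and $\theta$. Take $\theta$ from Lemma \ref{avg} for these $H$ and $\Lambda$. The lemma then applies for all large $k$. Since $\int|\beta|^2\le C$, the integral of $|z|^2+u^2$ over a period is at most $C\max|\xi|^2$, the maximum being taken over that period. It follows that $\gamma^*(V)\le C\ve$.

The amplitude is at most $C_1k/\ve=C_1k^{5/8}e^k$ for a constant $C_1$. Choose $k$ so that this number equals $M$. For large $M$ we get $k\le\ln M$ and $\ve\le C_1\ln M/M$. Together with (a), this proves (b). $\Box$

\medskip
We turn to arbitrary vibrations. They need not have any symmetry in time, so (\ref{echo}) is no longer available. We replace it by an inequality for general time-varying systems.

\begin{lemma}\label{markov}
Let $N(\tau)$ be a continuous $n\times n$ matrix function on $[0,\infty)$ with $|N|\le3$ and $N+N^T\le-2I$. Let $l,r$ be unit vectors and let $g>0$. Suppose that the system $x'=Nx+rw$, $x(0)=0$, satisfies $\|l^Tx\|\le g\|w\|$ for all $w\in L_2$. Then $(l^Tr)^2\le Cg$. If $l^Tr=0$, then
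$$
\limsup_{T\to\infty}\Big|\frac1T\int_0^Tl^TNr\,d\tau\Big|\le C\sqrt g .
$$
Here $C$ depends only on $n$.
\end{lemma}

{\it Proof.} Write $\langle f\rangle=\limsup_{T\to\infty}T^{-1}\int_0^Tf$. The transition matrix satisfies $|\Phi(\sigma,\tau)|\le e^{-(\sigma-\tau)}$ for $\sigma\ge\tau$. So the Gramians
$$
P(\tau)=\int_0^\tau\Phi(\tau,\sigma)rr^T\Phi^T(\tau,\sigma)\,d\sigma,\qquad
Q(\tau)=\int_\tau^\infty\Phi^T(\sigma,\tau)ll^T\Phi(\sigma,\tau)\,d\sigma
$$
have norm at most $1/2$. They satisfy $P'=NP+PN^T+rr^T$ and $Q'=-N^TQ-QN-ll^T$. We first estimate the scalar functions
$$
h=r^TQr,\qquad a=l^TSl,\qquad\text{where }S=(gI+Q)^{-1}.
$$

Every state $P^{1/2}y$ with $|y|\le1$ can be reached at time $\tau$ by an input of norm at most one that vanishes after $\tau$. The subsequent output has energy $y^TP^{1/2}QP^{1/2}y\le g^2$. Hence $Q^{1/2}(P+g^2I)Q^{1/2}\le\frac32g^2I$, that is,
$$
Q\le\tfrac32g^2(P+g^2I)^{-1}.
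$$
Furthermore,
\begin{align*}
[\ln\det(P+g^2I)]'&=2\tr[NP(P+g^2I)^{-1}]+r^T(P+g^2I)^{-1}r,\\
[\ln\det(gI+Q)]'&=-2\tr[NQS]-a .
\end{align*}
Both logarithms are bounded in $\tau$, and both trace terms have modulus at most $6n$. Averaging therefore gives
\begin{equation}\label{means}
\langle h\rangle\le9ng^2,\qquad\langle a\rangle\le6n .
\end{equation}

For a vector $y$ let $f(\sigma)=l^T\Phi(\sigma,\tau)y$. Then $f(\tau)^2=-2\int_\tau^\infty ff'$ and $|f'(\sigma)|\le3|y|e^{-(\sigma-\tau)}$. Thus
\begin{equation}\label{point}
(l^Ty)^2\le5|y|\,(y^TQy)^{1/2}\le3g^{-1/2}\,y^T(gI+Q)y .
\end{equation}
For $y=r$ we get $(l^Tr)^4\le25h$, which with (\ref{means}) proves the first assertion. For $y=Sl$ we get
\begin{equation}\label{sup}
a(\tau)\le3g^{-1/2}\qquad\text{for all }\tau .
\end{equation}

Now let $l^Tr=0$. Put $\Sigma=gS$ and $\Pi=I-\Sigma=QS$. These symmetric matrices lie between $0$ and $I$. The bounded function $\phi=l^T\Pi r=-l^T\Sigma r$ satisfies, since $\Pi'=gSQ'S$,
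$$
\phi'=-l^T\Sigma N^T\Pi r-l^T\Pi N\Sigma r+a\phi .
$$
Using $\Pi N\Sigma=N-\Sigma N-\Pi N\Pi$, we obtain
\begin{equation}\label{key}
|\phi'+l^TNr|\le6|\Sigma l|+3|\Pi r|+a|\phi| .
\end{equation}
Here $|\Sigma l|^2\le l^T\Sigma l=ga$ and $|\Pi r|^2\le r^T\Pi r\le h/g$. Also $\phi^2=(l^TSQr)^2\le a\,r^TQSQr\le ah$, so (\ref{sup}) gives $a|\phi|\le3g^{-1/2}\sqrt{ah}$. By (\ref{means}) and the Cauchy--Schwarz inequality, each term on the right of (\ref{key}) has upper mean at most $C\sqrt g$. The mean of $\phi'$ is zero, and the second assertion follows. $\Box$

\begin{theorem}\label{T3}
Let (\ref{U}) hold.

{\rm(a)} If $LB_2\ne0$, then $\Gamma(M)\asymp M^{-1}$.

{\rm(b)} If $LB_2=0$, $LAB_2\ne0$ and $\ker L\ne\cB$, then $\Gamma(M)\asymp M^{-3}$.

{\rm(c)} If $LB_2=0$, $LAB_2=0$ and $\ker L\ne\cB$, then $\Gamma(M)=0$ for all large $M$.

The lower bounds in {\rm(a)} and {\rm(b)} need neither (\ref{U}) nor $\ker L\ne\cB$.
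\end{theorem}

{\it Proof.} We start with the lower bounds. Let $V$ have amplitude at most $M$, let a feedback give (\ref{gain}), and put $M_1=M+|A|$. By causality, (\ref{gain}) remains true with all integrals taken over $[0,T]$. Integrate this inequality against $e^{-4M_1T}dT$. We find that (\ref{gain}) also holds for the signals $\hat z,\hat u,\hat w$ obtained on multiplying by $e^{-2M_1t}$. It suffices here to consider compactly supported $w$.

These signals are related by (\ref{sys}) with the state matrix $A+V-2M_1I$. Its transition matrix is bounded by $e^{-M_1(t-t')}$, so the contribution of $\hat u$ to $\hat z$ has norm at most $C\|\hat u\|/M_1$. Hence for large $M$ the shifted system without control has gain at most $2\gamma$.

Fix unit vectors $l\in\im L^T$ and $r\in\cB$. In the time $\tau=M_1t$, Lemma \ref{markov} applies with
$$
N=(A+V)/M_1-2I,\qquad g=CM\gamma .
$$
In case (a) choose $l^Tr\ne0$; then $M\gamma\ge c$. In case (b) we have $l^Tr=0$ and can choose $l^TAr\ne0$. The mean of $l^TNr$ is $l^TAr/M_1$. Thus $M^{-1}\le C\sqrt{M\gamma}$, that is, $\gamma\ge cM^{-3}$.

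For the upper bounds, the state matrix will be $-MI$ plus six separate pulses that restore its mean to $A$. Let $M\ge1$. Put $\cS=\R^n$ in case (a) and $\cS=\ker L$ in cases (b), (c). In all cases $\cB$ is a proper subspace of $\cS$. Fix a unit vector $e\in\cS\cap\cB^\perp$ and a vector $\ell\perp\cB$ with $\ell^Tb=1$. Let $P_\cB$ and $P_\cS$ be the orthogonal projections onto $\cB$ and $\cS$. We claim that
\begin{equation}\label{six}
A+MI=X_1+\dots+X_6,\qquad|X_i|\le CM,
\end{equation}
where
\begin{itemize}
\item[] $X_1,X_2$ are nilpotent, with ranges in $\cS$;
\item[] $X_3=(I-P_\cS)AP_\cB$, which is zero in cases (a) and (c);
\item[] $X_4,X_5$ are nilpotent and vanish on $\cB$;
\item[] $X_6=\alpha b\ell^T$ for a scalar $\alpha$.
\end{itemize}
We use Fillmore's theorem: a real matrix of zero trace has zero diagonal in some orthonormal basis (see \cite{F} and \cite[Lemma 2]{DF}). This normal form also underlies stabilization by rotation \cite{CDI,DF}.

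Let $Z=A+MI$ and $Y=P_\cS ZP_\cB-\tr(ZP_\cB)\,ee^T$. Then $\tr Y=0$ and $Y=P_\cS YP_\cS$. Choose an orthonormal basis of $\cS$ in which $Y$ has zero diagonal, and let $X_1,X_2$ be the upper and lower triangular parts of $Y$.

The matrix $Y_1=Z-Y-X_3$ vanishes on $\cB$. Put $\alpha=\tr Y_1$. Then $Y_2=Y_1-X_6$ vanishes on $\cB$ and has zero trace. Apply Fillmore's theorem to the compression of $Y_2$ to $\cB^\perp$, and add an orthonormal basis of $\cB$. In the resulting basis $Y_2$ has zero diagonal, and its columns corresponding to $\cB$ are zero. Its two triangular parts are $X_4$ and $X_5$. This proves (\ref{six}).

Let $T>0$ be such that $M^2T$ is an integer. We construct a smooth $12T$-periodic function $W(t)$ supported in the slots $I_i=[(2i-2)T,(2i-1)T]$, $1\le i\le6$, and their translates, with
\begin{equation}\label{slots}
\int_{I_i}W\,dt=12TX_i,\qquad|W|\le CM .
\end{equation}
All constants will be independent of $T$. Fix a smooth function $\chi$, compactly supported in $(0,1)$, with integral $12$. For $i\ne3$ put $W(t)=\chi(t/T-2i+2)X_i$ on $I_i$.

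The term $X_3$ leads directly from the disturbed states to the output. We offset its effect by two oscillations of amplitude $M$ and frequency $M^2$. This is the scaling that produces a commutator in the limit theorems of Kurzweil and Jarn\'\i k \cite{KJ}. Fix a smooth $1$-periodic function $\mu_0$ with values in $\cB$, vanishing near the integers, such that $\int_0^1\mu_0'\mu_0'^{\,T}=P_\cB$. Its coordinates in an orthonormal basis can be taken to be bumps with disjoint supports. On $I_3$ put
$$
\mu(t)=M^{-1}\mu_0(M^2t)\in\cB,\qquad
\nu(t)=12M^{-1}X_3\,\mu_0'(M^2t)\in\cS^\perp,
$$
$$
\Theta=(I+\nu e^T)(I+e\mu^T),\qquad
W=\dot\Theta\Theta^{-1}=\dot\nu e^T+e\dot\mu^T+\nu\dot\mu^T .
$$
The last equality uses the mutual orthogonality of $\cB$, $e$ and $\cS^\perp$. The first two terms of $W$ have zero integral over $I_3$, and the third has integral $12TX_3$. So (\ref{slots}) holds. The matrices $\Theta$ and $\Theta^{-1}$ are bounded by $C$, and for $x\in\cB$
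\begin{equation}\label{theta}
\Theta(t)\Theta^{-1}(t')x=x+(e+\nu(t))\,(\mu(t)-\mu(t'))^Tx .
\end{equation}

By (\ref{six}) and (\ref{slots}), $V=W-A-MI$ is a vibration of amplitude at most $CM$. We cancel the sixth pulse by feedback: let $F(t)=-\alpha\chi(t/T-10)\ell^T$ on $I_6$ and $F=0$ on the rest of the period. Then $|F|\le CM$ and $FB_2=0$. The transition matrix of the closed loop is $e^{-M(t-t')}\Psi(t,t')$, where $\Psi$ is generated by the first five pulses.

Consider a subinterval of length $\Delta$ of one slot. In the third slot $|\Psi|\le C$, and in the sixth $\Psi=I$. In the others $\Psi=e^{sX_i}$ with $|s|\le C\Delta$, and nilpotency gives $|\Psi|\le C(1+M\Delta)^{n-1}$. In every case $|\Psi|\le C_0e^{M\Delta/4}$ for a constant $C_0\ge1$. An interval $[t',t]$ meets at most $2+(t-t')/(2T)$ slots. Hence for $MT\ge2\ln C_0$
\begin{equation}\label{decay}
e^{-M(t-t')}|\Psi(t,t')|\le C_0^2e^{-M(t-t')/2},
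\end{equation}
and the closed loop is exponentially stable.

The maps $w\mapsto z$ and $w\mapsto u$ have the kernels
$$
e^{-M(t-t')}L\Psi(t,t')B_2,\qquad e^{-M(t-t')}F(t)\Psi(t,t')B_2 .
$$
By (\ref{decay}) and Young's inequality, their parts with $t-t'>T$ define operators of norm at most $Ce^{-MT/2}$.

If $t-t'\le T$, then $[t',t]$ meets the interior of at most one slot. The second kernel is then zero, because $F(t)\ne0$ forces $\Psi(t,t')=I$, and $FB_2=0$. In case (a) the first kernel contributes at most $C/M$, by (\ref{decay}). In cases (b) and (c) it vanishes unless the slot is the third one, since otherwise $\Psi\cB\subset\cS=\ker L$. For the third slot, (\ref{theta}) gives $|L\Psi B_2|\le C|X_3|M^{-2}$. Altogether,
\begin{equation}\label{final}
\gamma^*(V)\le Ce^{-MT/2}+
\begin{cases}CM^{-1}&\text{in case (a)},\\ C|X_3|M^{-3}&\text{in cases (b), (c)}.\end{cases}
\end{equation}
The bound on the amplitude does not depend on $T$. Letting $T\to\infty$ and replacing $M$ by $M/C$, we obtain all three upper bounds. $\Box$

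\medskip
By (\ref{final}), a period of order $\ln M/M$ is enough in cases (a) and (b). In case (c) the zero is an infimum: at a fixed amplitude, the period of our vibration grows like $\ln(1/\gamma)$ as $\gamma\to0$. Comparison with Theorem \ref{T2}(a) shows that $\Gamma_s(M)/\Gamma(M)\to\infty$ throughout cases (a) and (b).

\medskip
{\bf Example.} Consider the chain of integrators
$$
\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=x_4+w,\qquad\dot x_4=u .
$$
Condition (\ref{U}) holds and $d=3$. For $z=x_3$, condition (\ref{H}) holds with $\cH=\ker L$. The three theorems give the following for large $M$.

\bigskip
\begin{tabular}{|p{2cm}|p{3.6cm}|p{3.6cm}|}
\hline
output&sinusoids, $\Gamma_s(M)$&all vibrations, $\Gamma(M)$\\
\hline
$z=x$&$\asymp M^{-3/4}$&$\asymp M^{-1}$\\
$z=x_3$&$\asymp\ln M/M$&$\asymp M^{-1}$\\
$z=x_2$&$\ge cM^{-2}$&$\asymp M^{-3}$\\
$z=x_1$&not determined&$0$\\
\hline
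\end{tabular}
\bigskip

With the whole state penalized, the vibrations of \cite{SS} reach a small level $\gamma$ at an amplitude of order $\gamma^{-4/3}$, and no scalar waveform does so at a smaller order. A general vibration needs only the order $\gamma^{-1}$.

We have not determined the exact order of $\Gamma_s$ outside the hypotheses of Theorems \ref{T1}(b) and \ref{T2}(b), or that of $\Gamma$ when $\ker L=\cB$. If (\ref{U}) fails, as it does for systems without a control input, only our lower bounds apply.

\end{document}
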